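# Decidable Synthesis of Uninterpreted Programs with Bounded Recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grammar-restricted synthesis has been shown decidable for coherent uninterpreted programs, which may neither recompute a dropped term nor assume an equality late. We replace both restrictions by a bound $k$ on one quantity, the *recall* of a program. Programs of recall at most $k$ include all $k$-coherent programs, as well as programs that no number of ghost variables makes coherent. For non-recursive programs with $n$ variables over a fixed signature of maximum arity $r$, we solve synthesis from a grammar $\mathcal G$ in time $2^{2^{O(m^r\log m)}}\cdot|\mathcal G|$, where $m=n+k$. If the signature has at least two function symbols, the problem is 2EXPTIME-complete for $k$ in unary, and the exponent $m^r\log m$ is optimal up to a constant factor.

## 1 Introduction

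In syntax-guided synthesis [1], a grammar describes the admissible programs and we look for one that meets its specification. When the grammar generates infinitely many programs over infinite data, enumeration cannot establish that there is no solution. Few such problems are known to be decidable.

Krogmeier, Mathur, Murali, Madhusudan and Viswanathan [10] found one for *uninterpreted* programs, whose assertions must hold under every interpretation of the function symbols. They proved synthesis undecidable in general and 2EXPTIME-complete for the *coherent* programs of [12]. Coherence forbids recomputing a term that no variable holds any longer. It also forbids assuming $x=y$ once a superterm of $x$ or $y$ has been dropped. The second rule is particularly strict: it excludes a program that folds a list from two seeds and afterwards compares the seeds.

Two relaxations have been studied for verification. The *$k$-coherent* programs of [12] may keep dropped terms in $k$ ghost variables, but their equalities must still be early relative to this larger memory. The *coherent formulae* of Mathur, Mestel and Viswanathan [14] let equalities propagate backwards, but do not allow a value to be forgotten and recovered.

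*We show that synthesis stays in 2EXPTIME for a class that admits late equalities and recomputation together, even when the amount of recomputation allowed is part of the input, in unary.*

The class is defined by running congruence closure on an execution. Merging two classes costs nothing if their periods of use overlap or touch. Otherwise the earlier class has to be remembered until the later one appears. We do free merges first and costly ones from left to right. The *recall* is the largest number of classes remembered at one time. Every $k$-coherent program has recall at most $k$ (Theorem 1). On the other hand, some grammars have a solution of recall $0$ or $2$ and no $k$-coherent solution for any $k$.

Our main result (Theorem 2) decides whether a grammar $\mathcal G$ contains a correct non-recursive program of recall at most $k$, and builds a tree automaton for all such programs. For a fixed signature of maximum arity $r$, and with $m=n+k$, it takes time
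$$2^{2^{O(m^r\log m)}}\cdot|\mathcal G|.$$
Given at least two function symbols, we prove unconditionally that the exponent is optimal up to a constant factor (Theorem 3). This holds for coherent programs, where [10] states the exponent as an unspecified polynomial. It also holds when $n$ is constant and only $k$ grows.

The proof in [10] runs a small deterministic automaton along executions. In our setting a late equality can start a chain of deductions that moves back and forth through the whole execution, so we argue differently. We cut an execution in two and show that two parties holding the halves can run the entire closure with $O(m^r\log m)$ bits of communication. The residuals of the relevant language therefore span a vector space of singly exponential dimension. Its subspaces serve as assertions in a finite Hoare logic, which a tree automaton can check.

**Ghost Variables and Arbitrary Merge Orders.** The method settles two variants over a fixed signature, again with $k$ in unary.

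First, synthesis of programs that are required to be $k$-coherent is in 2EXPTIME, and is complete for that class given two function symbols (Theorem 4). The case $k=0$ is the main theorem of [10]. Our proof covers every arity, whereas the automaton of [12] used in [10] was later shown to be valid only for unary functions [7].

Second, if merges may be done in any order, synthesis is in 3EXPTIME, and is complete for that class given four unary symbols (Theorem 5). Fixing the order thus saves an exponential.

## 2 Examples

We illustrate recall before defining it. Each hole `??` may be filled with any sequence of assignments to `y`.

**Example 1.** This skeleton asks for a second digest of a list that agrees with the first whenever the seeds agree.

```
x := a; y := b;
while (p ≠ nil) { d := key(p); x := h(x,d); ??; p := next(p) };
if (a = b) then assert(x = y)
```

The assignment `y := h(y,d)` is a solution. From `a = b` we deduce, for $i=1,2,\dots$, that the $i$-th values of `x` and `y` are equal. These two values were held at the same time, so the recall is $0$.

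No completion is $k$-coherent for any $k$. After $N$ iterations, the successive values of `x` are $N$ inequivalent superterms of `a`, and all of them would have to be stored when `a = b` is tested.

**Example 2.** Here one hash chain runs two steps ahead of another.

```
x := f(a); x := f(x); y := b;
while (p ≠ nil) { x := f(x); y := f(y); p := next(p) };
??;
if (a = b) then assert(x = y)
```

A solution is `y := f(y); y := f(y)`. The term $f^i(a)$ must be remembered from the computation of $f^{i+1}(a)$ until that of $f^i(b)$. Only consecutive periods of this kind overlap, and the recall is $2$. As before, no completion is $k$-coherent for any $k$. This example combines a late equality with forgotten values.

**Example 3.** Consider `y := x`, then $N$ copies of `x := f(x)`, then $N$ copies of `y := f(y)`, then `assert(x = y)`. Between the two passes, $N-1$ dropped terms are waiting to be recomputed, and the recall is $N-1$. So each increase of the bound admits new programs.

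## 3 Preliminaries

We use the programs and grammars of [10].

**Syntax.** Let $\mathcal F$ be a finite nonempty set of function symbols with arities between $1$ and $r$, and let $V$ be a set of $n\ge2$ variables. As usual, constants are modeled by unassigned variables and relations by functions. A condition $c$ is $x=y$ or $x\ne y$. The alphabet $\Pi$ consists of the letters
$$x:=y,\qquad x:=f(\bar z),\qquad \mathbf{assume}(c),\qquad \mathbf{assert}(\bot).$$
Programs are built from letters and **skip** by sequencing, **if** and **while**. We identify them with their syntax trees. The statement $\mathbf{assert}(c)$ abbreviates **if** $c$ **then skip else** $\mathbf{assert}(\bot)$.

**Program Executions.** An execution is a word over $\Pi$. Write $c$ and $\bar c$ for $\mathbf{assume}(c)$ and $\mathbf{assume}(\neg c)$. The complete executions of a program are given by $\mathrm{Exec}(\mathbf{skip})=\{\varepsilon\}$, by $\mathrm{Exec}(a)=\{a\}$ for a letter $a$, and by
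$$\begin{aligned}
\mathrm{Exec}(p_1;p_2)&=\mathrm{Exec}(p_1)\,\mathrm{Exec}(p_2),\\
\mathrm{Exec}(\mathbf{if}\ c\ \mathbf{then}\ p_1\ \mathbf{else}\ p_2)&=c\,\mathrm{Exec}(p_1)\cup\bar c\,\mathrm{Exec}(p_2),\\
\mathrm{Exec}(\mathbf{while}\ c\ p)&=(c\,\mathrm{Exec}(p))^*\,\bar c .
\end{aligned}$$
Let $\mathrm{Err}(p)$ be the set of words $\rho$ such that $\rho\cdot\mathbf{assert}(\bot)$ is a prefix of a complete execution of $p$.

**Semantics.** A model interprets the function symbols and gives each variable $x$ an initial value $\hat x$. An execution is *feasible* if all its assumptions hold in some model. A program $p$ is *correct* if no word in $\mathrm{Err}(p)$ is feasible.

**Input Grammars.** A grammar $\mathcal G$ has a start symbol and finitely many productions. Each right-hand side is a letter, **skip**, or one program constructor applied to nonterminals. Thus $\mathcal G$ is a top-down tree automaton for a set $L(\mathcal G)$ of programs.

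### 3.1 Congruence Closure

Fix an execution $\pi=a_1\cdots a_N$. *Time* $t\in\{0,\dots,N\}$ is the moment after $t$ letters. A position $i$ is a *call* if $a_i$ has the form $x:=f(\bar z)$.

The *nodes* of $\pi$ are one initial node for each variable and one *result* $u_i$ for each call $i$. At every time each variable holds a node: call $i$ stores $u_i$ in its target, and $x:=y$ copies a node. The *arguments* of call $i$ are the nodes held by $\bar z$ at time $i-1$. Each node denotes a term over the initial values.

Each assumption gives an *equation* or a *disequation* between the two nodes it compares. Let $E_0$ be the equivalence on nodes generated by the equations. An equivalence *violates* a disequation if it relates its two sides.

Calls $i<j$ *clash* in an equivalence $E$ if they have the same symbol, componentwise equivalent arguments, and inequivalent results. To *merge* the clash is to unite the classes of $u_i$ and $u_j$.

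**Lemma 1 ([18]).** *Every maximal sequence of merges from $E_0$ ends in the least equivalence $\equiv$ that contains $E_0$ and has no clash. Two nodes are related by $\equiv$ iff the equations entail the equality of their terms. The execution is infeasible iff $\equiv$ violates a disequation.*

We write $\equiv_t$ for this relation on the prefix $a_1\cdots a_t$.

## 4 Executions and Programs of Bounded Recall

### 4.1 Recall

The *lifetime* of a node is the interval of times at which some variable holds it. The *span* of a class is the least interval containing the lifetimes of its nodes. The *gap* of a clash is the set of times strictly between the spans of its two result classes. A clash is *free* if its gap is empty, that is, if the union of the two spans is an interval.

To *saturate* $E$ is to merge free clashes until none remains. The outcome does not depend on the order. Indeed, let $E'\supseteq E$ have no free clash. Spans in $E'$ contain those in $E$, so a free merge in $E$ stays inside $E'$. The outcome is therefore the least such $E'$.

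The *closure procedure* on $\pi$ runs as follows.

1. Let $E$ be the saturation of $E_0$.
2. While $E$ has a clash and violates no disequation, take a clash $(i,j)$ with $j$ least, record its gap, merge it, and saturate.

We call the merges whose gaps are recorded *repairs*. The choice of $i$ is immaterial: by minimality of $j$, all candidates have equivalent results. By Lemma 1, the procedure ends with a violated disequation iff $\pi$ is infeasible.

**Definition 1 (Recall).** The recall of an execution is the largest number of recorded gaps that contain a common time. A program $p$ has recall at most $k$ if every word in $\mathrm{Err}(p)$ does.

The total number of repairs and the lengths of their gaps are unrestricted.

**Definition 2 (Bounded-Recall Synthesis).** Given $\mathcal G$ and a number $k$ in unary, decide whether $L(\mathcal G)$ contains a correct program of recall at most $k$, and produce one if it does.

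Let $\mathrm{Ref}_k$ be the set of infeasible executions of recall at most $k$. The solutions are the programs $p\in L(\mathcal G)$ with $\mathrm{Err}(p)\subseteq\mathrm{Ref}_k$.

The bound has to be supplied. Every straight-line program has finite recall, and synthesis of correct straight-line programs is undecidable [10, Theorem 3].

### 4.2 Comparison with Coherence

Let $H_t$ be the graph on the classes of $\equiv_t$ with an edge from each argument class of each call $i\le t$ to its result class. The letter $a_s$ *demands* a node $u$ existing at time $s-1$ in two cases:

- $a_s$ is a call, and $u\equiv_{s-1}u_i$ for an earlier call $i$ with the same symbol and $\equiv_{s-1}$-equivalent arguments;
- $a_s=\mathbf{assume}(x=y)$, and the class of $u$ is reachable in $H_{s-1}$, possibly by the empty path, from the class held by $x$ or $y$.

A *$k$-extension* of $\pi$ inserts assignments $\gamma:=x$, where $x\in V$ and $\gamma$ is one of $k$ initially empty ghost variables. In an extension, time $t$ is the moment immediately after $a_t$. Lifetimes and spans always refer to $V$ alone.

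**Definition 3 ([12]).** An extension is *coherent* if, whenever $a_s$ demands $u$, some program or ghost variable holds a node $\equiv_{s-1}$-equivalent to $u$ just before $a_s$. An execution is *$k$-coherent* if it has a coherent $k$-extension. A program is $k$-coherent if all its complete executions are. *Coherent* means $0$-coherent.

The two kinds of demand are the memoizing and early-assume conditions, which [10, 12] phrase with terms. To see this, take the model whose elements are the classes of $\equiv_{s-1}$ and an extra element $\infty$. A function takes the value prescribed by a call if there is one, and $\infty$ otherwise. This model satisfies the equations. So if a term equals a computed term modulo the equations, every application in it is matched by a call. Recomputation therefore implies an earlier matching call, and being a superterm modulo the equations implies reachability. The converses are immediate.

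**Lemma 2.**

*(a) If $u$ exists at time $s-1$ and $a_s$ does not demand it, then $u$ has the same class in $\equiv_s$ as in $\equiv_{s-1}$.*

*(b) In a coherent extension, if $u$ exists at time $t$ and a later letter demands it, then at time $t$ some program or ghost variable holds a node $w\equiv_t u$.*

*Proof.* (a) A call either adds its result to the demanded class or creates a singleton. No further clash arises, since the new node is not yet an argument.

For an equality assumption, let $U$ be the set of demanded nodes. It is a union of classes and contains both sides of the new equation. Inductively, every subsequent merge stays within $U$. Indeed, a new clash has a pair of arguments that have become equivalent since time $s-1$. Both lie in $U$, and hence so do both results. The remaining letters change no class.

(b) Let $a_s$ be the first letter after time $t$ that demands $u$. By (a), the class of $u$ is unchanged up to time $s-1$. Some node $w$ of this class is held just before $a_s$. A node held by no variable is never held again, so $w$ is held at time $t$. ∎

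**Theorem 1.** *Every $k$-coherent execution, and hence every $k$-coherent program, has recall at most $k$.*

*Proof.* Fix a coherent $k$-extension and a time $t$. Consider a repair of a clash $(i,j)$ in a relation $E$, with $t$ in its gap. Then $i<t<j$. By minimality of $j$, no two calls up to $t$ clash in $E$, so $E$ contains $\equiv_t$.

We have $u_i\equiv u_j$, and $u_j$ does not exist at time $t$. So the class of $u_i$ changes after time $t$. By Lemma 2, at time $t$ some variable holds a node $w\equiv_t u_i$. This node lies in the $E$-class of $u_i$, whose span omits $t$. The variable is therefore a ghost, and we charge the repair to it.

After the repair, the span of the class of $w$ contains $t$ permanently. Hence no ghost is charged twice, and $t$ lies in at most $k$ recorded gaps. The claim for programs follows because prefixes of $k$-coherent executions are $k$-coherent. ∎

## 5 Synthesis of Programs of Bounded Recall

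From now on, let $m=n+k$ and $K=|\mathcal F|\,m^r$.

### 5.1 Overview of the Synthesis Procedure

For $L\subseteq\Pi^*$, let $\chi:\Pi^*\to\mathbb F_2$ be $0$ on $L$ and $1$ elsewhere. Words act linearly on functions $\varphi:\Pi^*\to\mathbb F_2$ by $(\varphi\cdot\rho)(\sigma)=\varphi(\rho\sigma)$. The *rank* of $L$ is the dimension of the space spanned by the residuals $\chi\cdot\rho$.

In a *protocol* for $L$, Alice receives a word $\rho$, Bob receives a word $\sigma$, and they exchange bits to decide whether $\rho\sigma\in L$. Their private computation is unrestricted. The next lemma is the rank bound of Mehlhorn and Schmidt [16].

**Lemma 3.** *If $L$ has a deterministic protocol that uses at most $c$ bits on all inputs, then its rank is at most $2^c$.*

*Proof.* The inputs with a given transcript $\tau$ form a rectangle $A_\tau\times B_\tau$, and these rectangles are disjoint. So $\chi\cdot\rho$ is the sum of the indicator functions of $B_\tau$ over the rejecting transcripts $\tau$ with $\rho\in A_\tau$. ∎

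Section 5.2 gives a protocol for $\mathrm{Ref}_k$. Section 5.3 turns a rank bound into a tree automaton, which Section 5.4 intersects with the grammar.

### 5.2 A Protocol for Simulating the Closure Procedure

Let $t=|\rho|$. The parties simulate the closure procedure on $\rho\sigma$. There may be arbitrarily many repairs, so almost all of them must happen without communication.

**Views.** Alice owns the letters and nodes of $\rho$ and the times up to $t$. Bob owns the letters of $\sigma$, the nodes they create, and the times from $t$ on. He also has a placeholder for the node held by each variable at time $t$.

A class of the current relation $E$ is *shared* if it has nodes of both parties, counting placeholders for Bob. Equivalently, its span contains $t$. Every shared class carries one or more *names*, and both parties know which names denote the same class. The first $n$ names are the variables.

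A party's *view* consists of $E$ restricted to its own nodes, together with the names of those classes. The view determines their spans within the party's own times: take the hull of the lifetimes there, including $t$ if the class is named.

A new name is needed only when an unshared class of Alice merges with an unshared class of Bob. The gap of such a merge contains $t$, so it is a repair. If this happens $k+1$ times, the recall exceeds $k$ and the parties reject. They therefore use at most $m$ names.

**Announcements.** A *key* is a function symbol together with a tuple of names of the right length. There are at most $K$ keys. A call *has* key $(f,\bar c)$ if its symbol is $f$ and its arguments lie in the classes named $\bar c$. A party announces three kinds of facts:

1. an *identification* of two names, when it merges their classes;
2. a *key*, the first time one of its calls has that key;
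3. an *entry* $(f,\bar c,d)$, the first time one of its calls has key $(f,\bar c)$ and a shared result, where $d$ names the class of that result.

Each party announces at most one entry per key. So there are at most $m+4K$ announcements, each of $O(\log K)$ bits. Announced facts stay true as $E$ grows. An announcement is *due* if these rules call for it and it has not been made.

A party *sees* a clash if both calls are its own, or if one is its own and the other is the call behind an announced entry. Both result classes are then in its view, and the gap lies within its own times. It can thus compute the gap and perform the merge. This affects the other party's view only if two names are identified.

**Claim.** *If nothing is due and neither party sees a free clash, then $E$ is saturated.*

*Proof.* A remaining free clash must involve one call of each party. Their argument classes are shared, so the calls have a common key. At least one result class is shared, since otherwise the gap contains $t$. Suppose it is the result of Alice's call $i$; the other case is symmetric.

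Alice has announced an entry for this key, backed by a call $i'$ with a shared result. The results of $i$ and $i'$ are equivalent. Otherwise she would see a clash between them, which is free because both spans contain $t$. But then Bob sees a free clash between $i'$ and his own call, a contradiction. ∎

**Initialization and Saturation.** Each party forms the equivalence generated by its own equations. They exchange identifications, including those of variables holding the same node, until they agree. Their views now represent $E_0$.

To *saturate jointly*, they take turns merging all the free clashes they see and making the announcements due. They stop after two consecutive turns without announcements. By the Claim, $E$ is then saturated. Doing this once implements step 1.

**Repairs.** Step 2 is simulated in phases. Each phase begins with $E$ saturated and nothing due. Both parties report whether one of their own disequations is violated. If so, the simulation ends. Otherwise Alice reports whether two of her own calls clash.

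*Case 1: two of Alice's calls clash.* Then the clash with least $j$ is hers. She performs iterations of step 2 alone, each consisting of a repair followed by the free merges she sees. While nothing becomes due, Bob's view is unchanged. So none of his disequations becomes violated, and by the Claim each of her iterations ends in a saturated relation. She stops at the first of three events.

- An announcement becomes due. The parties complete the saturation jointly and begin a new phase.
- An iteration ends with one of her disequations violated. The simulation ends.
- An iteration ends with no clash among her calls. The phase continues with Case 2.

*Case 2: no two of Alice's calls clash.* Then all her calls with a given key have their results in one class. From her announcements, Bob knows for each key whether this class exists, whether it is shared, and its name if so. He can therefore find the least call $j$ that clashes with an earlier call. If there is none, the simulation ends.

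If he sees a clash of $j$ with an earlier call, he repairs it and proceeds alone as Alice did. A due announcement leads to joint saturation and a new phase, and a violated disequation ends the simulation. Otherwise Alice's view is unchanged and Case 2 applies again.

If he sees no such clash, then $j$ clashes with a call of Alice whose result is unshared. He sends a *request*, consisting of their common key and a name for the class of $u_j$. The name is new if that class is unshared. Alice joins her result class to the class with this name, and each party records its own part of the gap. An entry from Alice is now due. They saturate jointly and begin a new phase.

**Outcome and Cost.** At the end, each party reports whether one of its times lies in more than $k$ recorded gaps. They accept iff there is no such time and a disequation was violated.

Every phase except the last contains an announcement, and every phase contains at most one request. Hence there are $O(K)$ phases, requests and saturation turns. Apart from announcements and requests, each phase or turn costs $O(1)$ bits. With Lemma 3, we have proved the following.

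**Lemma 4.** *$\mathrm{Ref}_k$ has a deterministic protocol with $O(K\log K)$ bits. Its rank is therefore at most $2^{O(K\log K)}$.* ∎

### 5.3 Tree Automaton for a Language of Bounded Rank

Let $L$ have rank at most $D$, where $D\ge|\Pi|$ is known. Suppose that membership of a word $w$ in $L$ can be tested in time $2^{\mathrm{poly}(|w|+D)}$. Let $W$ be the space spanned by the residuals of $\chi$, and put
$$Z=\{\varphi\in W:\varphi(\varepsilon)=0\}.$$
Then $\rho\in L$ iff $\chi\cdot\rho\in Z$.

**Computing the Space.** We use the standard construction of a weighted automaton from its Hankel matrix [5]. Let $W_i$ be spanned by the residuals $\chi\cdot\rho$ with $|\rho|\le i$. Let $Z_i$ consist of the elements of $W$ that vanish on all words of length at most $i$. Then
$$W_{i+1}=W_0+\sum_{a\in\Pi}W_i\cdot a,\qquad Z_{i+1}=\{\varphi\in Z:\varphi\cdot a\in Z_i\text{ for all }a\in\Pi\}.$$
Both chains are monotone, and each is constant from its first repetition on. Hence $W_D=W$ and $Z_D=\{0\}$.

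Gaussian elimination on the table of values $\chi(\rho\sigma)$, for $|\rho|\le D+1$ and $|\sigma|\le D$, now gives a basis of $W$. It also gives $\chi$, $Z$ and the action of each letter in that basis. This takes time $2^{\mathrm{poly}(D)}$.

**States.** A state is a pair $(X,Y)$ of subspaces of $W$. There are at most $2^{D^2}$ subspaces. A program $p$ is to be accepted from $(X,Y)$ exactly when
$$X\cdot\pi\subseteq Y\ \text{ for all }\pi\in\mathrm{Exec}(p),\qquad X\cdot\rho\subseteq Z\ \text{ for all }\rho\in\mathrm{Err}(p).\tag{1}$$

**Transitions.** The automaton works top-down. In state $(X,Y)$ it acts as follows.

- At **skip**, it checks $X\subseteq Y$.
- At a letter $a$, it checks $X\cdot a\subseteq Y$. If $a=\mathbf{assert}(\bot)$, it also checks $X\subseteq Z$.
- At $p_1;p_2$, it guesses a subspace $U$ and sends $(X,U)$ to $p_1$ and $(U,Y)$ to $p_2$.
- At **if** $c$ **then** $p_1$ **else** $p_2$, it sends $(X\cdot c,Y)$ to $p_1$ and $(X\cdot\bar c,Y)$ to $p_2$.
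- At **while** $c$ $p_1$, it guesses a subspace $I\supseteq X$ with $I\cdot\bar c\subseteq Y$ and sends $(I\cdot c,I)$ to $p_1$.

**Lemma 5.** *For $L$ and $D$ as above, tree automata for $\{p:\mathrm{Err}(p)\subseteq L\}$ and for $\{p:\mathrm{Err}(p)\cup\mathrm{Exec}(p)\subseteq L\}$ can be built in time $2^{\mathrm{poly}(D)}$.*

*Proof.* We show by induction on $p$ that acceptance from $(X,Y)$ is equivalent to (1). Leaves and conditionals are immediate. For the other two cases,
$$\begin{aligned}
\mathrm{Err}(p_1;p_2)&=\mathrm{Err}(p_1)\cup\mathrm{Exec}(p_1)\,\mathrm{Err}(p_2),\\
\mathrm{Err}(\mathbf{while}\ c\ p_1)&=(c\,\mathrm{Exec}(p_1))^*\,c\,\mathrm{Err}(p_1).
\end{aligned}$$
Acceptance implies (1) by composing inclusions.

Conversely, assume (1). For a sequence, let $U$ be the sum of the spaces $X\cdot\pi$ over $\pi\in\mathrm{Exec}(p_1)$. For a loop, let $I$ be their sum over $\pi\in(c\,\mathrm{Exec}(p_1))^*$. Each required inclusion holds for every summand. It then holds for the sum, because words act linearly and the right-hand sides are subspaces.

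The initial states $(\langle\chi\rangle,W)$ and $(\langle\chi\rangle,Z)$ give the two languages. ∎

### 5.4 Synthesis Procedure

Membership in $\mathrm{Ref}_k$ is decided in polynomial time by running the closure procedure. By Lemma 4, we may apply Lemma 5 with $D=2^{O(K\log K)}$. We then take the product of the resulting automaton with $\mathcal G$ and test emptiness, which is linear in the size of the product [4]. If the language is nonempty, the test returns a program, represented with shared subtrees.

**Theorem 2.** *Bounded-recall synthesis is solvable in time $2^{2^{O(K\log K)}}\cdot|\mathcal G|$, where $K=|\mathcal F|(n+k)^r$. A tree automaton accepting exactly the correct programs of recall at most $k$ in $L(\mathcal G)$ can be built within this bound. In particular, the problem is in 2EXPTIME for every fixed maximum arity. For a fixed signature the time is $2^{2^{O(m^r\log m)}}\cdot|\mathcal G|$.* ∎

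### 5.5 Matching Lower Bound

A table for an $r$-ary function on $m$ values holds about $m^r\log m$ bits. Appendix A uses such a table as a counter to show that this cost is unavoidable.

**Theorem 3.** *Fix a signature of maximum arity $r$ with at least two function symbols. There are constants $\epsilon>0$ and $n_0$ such that bounded-recall synthesis is 2EXPTIME-hard and cannot be solved in time $2^{2^{\epsilon m^r\log m}}\cdot|\mathcal G|^{O(1)}$. Both statements hold under either of these restrictions:*

*(a) $k=0$, and all programs in $L(\mathcal G)$ are loop-free and coherent;*

*(b) $n\le n_0$, and all programs in $L(\mathcal G)$ are loop-free and $k$-coherent.*

## 6 Further Results

In this section the signature is fixed and $k$ is given in unary.

### 6.1 Synthesizing $k$-Coherent Programs

Theorem 2 finds a correct program whenever a correct $k$-coherent one exists. We can also insist that the output be $k$-coherent.

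**Lemma 6.** *The set of $k$-coherent executions has a deterministic protocol with $\mathrm{poly}(m)$ bits.*

*Proof.* Let $t=|\rho|$. Names now denote classes of $\equiv_t$, initially those held by the variables. Alice tells Bob:

- which names coincide;
- her keys and entries with respect to $\equiv_t$;
- the reachability relation of $H_t$ on named classes;
- which named classes reach an unnamed class.

She updates this information whenever names are added.

Bob processes $\sigma$ letter by letter, and has a class named as soon as it is demanded. If more than $k$ classes must be added, the parties reject, as Lemma 2(b) permits. Before $a_s$, Bob knows $\equiv_{s-1}$ on his nodes and the names. By Lemma 2(a), each unnamed class of Alice is still a class of $\equiv_{s-1}$.

Suppose $a_s$ is a call. Any matching call of Alice has named arguments, so Bob detects it from the keys. If its result is unnamed, he asks for a name. He then knows the demanded class and $\equiv_s$.

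Suppose $a_s$ is an equality assumption. A path in $H_{s-1}$ from one of Bob's classes decomposes into edges of his own calls and paths of $H_t$ that start at named classes. So he can determine which of his nodes and which names are demanded. If those names reach unnamed classes in $H_t$, he asks Alice to name them all.

He next adds the equation and merges clashes. By Lemma 2(a), no unnamed class of Alice takes part, so he sees every clash involving one of his calls. Whenever he identifies two names he tells Alice. She replies with the identifications forced by clashes among her own calls. This process ends with $\equiv_s$.

After the first message, communication occurs only when names are added or identified. This happens $O(m)$ times, at a cost of $\mathrm{poly}(m)$ bits each.

Let $\mathcal N$ be the set of added classes. These are exactly the classes of $\equiv_t$ that are demanded in $\sigma$ and held by no program variable at time $t$. We claim that $\rho\sigma$ is $k$-coherent iff both of the following hold.

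1. Some coherent $k$-extension of $\rho$ ends with every class of $\mathcal N$ held by a ghost.
2. Starting with one ghost for each class of $\mathcal N$ and the others empty, ghost assignments can be inserted into $\sigma$ so that all its demands are met.

For sufficiency, rename ghosts and concatenate. For necessity, Lemma 2(b) gives condition 1. For condition 2, consider the ghosts at time $t$ in a coherent extension. A class that is never demanded later serves no demand. A class held by a program variable can be copied at time $t$. Among ghosts holding the same class, the one overwritten last suffices.

Alice decides condition 1 and Bob decides condition 2. ∎

A word can be tested for $k$-coherence in exponential time by tracking the possible contents of the ghosts. The property is prefix-closed, so Lemmas 3, 5 and 6 give a tree automaton for the $k$-coherent programs. By Theorem 1, its intersection with the automaton of Theorem 2 accepts exactly the correct $k$-coherent programs of $L(\mathcal G)$. Theorem 3 gives hardness.

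**Theorem 4.** *Synthesis of correct $k$-coherent programs is solvable in time $2^{2^{\mathrm{poly}(n+k)}}\cdot|\mathcal G|$, including the construction of a tree automaton for all solutions. With at least two function symbols, the problem is 2EXPTIME-complete.* ∎

### 6.2 Synthesizing with an Arbitrary Merge Order

Call an execution *$k$-refutable* if some sequence of merges from $E_0$ violates a disequation, with no time lying in more than $k$ of the gaps of these merges. Every word in $\mathrm{Ref}_k$ is $k$-refutable.

**Theorem 5.** *Synthesis of a program $p\in L(\mathcal G)$ such that every word of $\mathrm{Err}(p)$ is $k$-refutable is in 3EXPTIME. It is 3EXPTIME-complete if the signature has at least four unary symbols.*

*Proof.* The parties keep views as in Section 5.2 and guess the merges. A party may merge any clash it sees, announcing identifications as before. It may announce any true entry once, so a key may now have several entries. This covers every clash except those between two unshared classes of different parties. For these, Bob sends a request with a new name, and Alice picks one of her calls with that key and an unshared result. At most $k$ requests are allowed. The parties accept if a disequation is violated and both confirm the bound on gaps.

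Unannounced merges do not affect the other view, so every accepting run yields a valid sequence of merges. Conversely, the parties can follow any valid sequence. They use $c=\mathrm{poly}(m)$ bits, so the accepted pairs form a union of at most $2^c$ rectangles $A\times B$. The residual by $\rho$ is determined by the set of rectangles with $\rho\in A$. The rank is therefore at most $2^{2^c}$.

Membership can be tested in exponential time by trying all merge sequences. Lemma 5 and the product with $\mathcal G$ give the upper bound. Hardness is proved in Appendix A.3. ∎

## 7 Related Work

The closest work is [10]. We take from it the synthesis problem and the plan of intersecting the grammar with an automaton on program trees, an approach that builds on [11]. Our lower bounds follow its idea of making a program spell out an alternating computation while a hidden choice checks one cell. The counters stored in function tables, which give the sharp exponent and hardness for constantly many variables, are added here.

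Coherence and $k$-coherence come from [12]. For unary functions, one could synthesize $k$-coherent programs by projecting the ghosts out of the automaton of [12], determinizing, and applying [10]. That route takes triply exponential time. Govind, Shoham and Gurfinkel [7] identified the problem with this automaton for higher arities, and recovered decidable verification through invariants of term depth one.

Backward propagation of equalities in place of early assumes is due to [14], and recall $0$ is our counterpart of that idea. The problem decided there, and for higher-order grammars in [8], is whether some formula in a generated set of coherent formulae is satisfiable. This corresponds to verification. Coherence has also been adapted to axioms [13] and to heap updates [15]. Decidability of synthesizing terms, without iteration, is studied in [2].

Our protocol is related to the exchange of equalities in [17] and to the interpolation game of [6]. In addition, it has to reproduce a prescribed order of merges with communication independent of the input length. The passage from protocols to rank is from [16], and that from rank to weighted automata is from [5]. Yaghoubi, Bojańczyk, Lopez and Stefański [19] develop this connection systematically. Using spaces from linear algebra as program assertions goes back to Karr [9].

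## 8 Conclusions

For non-recursive programs of bounded arity, the two coherence conditions can be replaced by a bound on recall while synthesis stays doubly exponential and linear in the grammar. For fixed signatures with at least two function symbols, the inner exponent is $\Theta(m^r\log m)$.

We have not treated recursive programs or transition systems, the two main variants in [10]. Recursion calls for a notion of span on call trees. For transition systems, our method does not give the single exponential bound that one would hope for.

## A Proofs of the Lower Bounds

We use the following result of [3], together with tape compression. A language decidable in time $2^{S(\ell)}$, where $S(\ell)>\ell$, is accepted by a one-tape alternating machine $M$ that uses $S(\ell)$ cells on inputs of length $\ell$.

We may assume that every configuration has two successors, and that existential and universal configurations alternate, starting with a non-accepting existential one. Acceptance means that there is a finite computation tree whose leaves are all accepting.

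### A.1 Reduction

Let $f$ be a symbol of arity $r$ and let $g$ be another symbol. We write $g(x)$ for $g(x,\dots,x)$. Every program begins with $\mathbf{assume}(T\ne F)$ and initializes its Boolean variables by copying $T$ or $F$. A fresh bit $v:=*$ is drawn by

```
z := g(z); v := f(z,…,z); if (v = T) then skip else assume(v = F)
```

A *$B$-clock* is a pair of assertion-free programs `init` and `tick`. They leave $T$ and $F$ unchanged, and the only other variable they share with the surrounding code is a Boolean variable `ring`. We require two properties.

1. In every model with $T\neq F$ in which `init` and then $j$ ticks run to completion, where $1\le j\le B$, the last tick leaves `ring` true iff $j=B$.
2. Every sequence of fresh bits occurs in some such model in which `init` and $B$ ticks run to completion.

**Lemma 7.** *Fix $M$. Given a nonempty input $w$ and a $B$-clock, where $|w|\le B$ and $M$ uses at most $B$ cells on $w$, one can build in polynomial time a grammar that contains a correct program iff $M$ accepts $w$. Outside the clock, its programs use constantly many variables, have no loops, and make calls only to draw fresh bits.*

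*Proof.* Write a configuration as $\#$ followed by $B$ symbols from an alphabet $\Gamma$ of tape symbols and state–symbol pairs. There are functions $\delta_\beta$, one for each move $\beta\in\{T,F\}$, such that a concatenation $s_0s_1\cdots$ of successive configurations is determined from the first by
$$s_{p+B}=\delta_\beta(s_{p-2},s_{p-1},s_p)\qquad(p\ge1,\ s_{-1}=\#).\tag{2}$$
Here $\beta$ is the move leading to the configuration that contains position $p+B$. Both functions return $\#$ exactly when their middle argument is $\#$.

A monitor stores, in Boolean variables, a mode and a window of three symbols. Initially the mode is *idle* and the window is $(\#,\#,\#)$. The program $\mathit{emit}(a)$ acts according to the mode.

- *Idle:* it shifts $a$ into the window, and draws a fresh bit to decide whether to become *armed*.
- *Armed:* it runs `tick`. If `ring` is true, it asserts that $a$ is $\delta_\beta$ of the window and becomes *done*. Otherwise it asserts that $a$ and the middle of the window are not both $\#$.
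- *Done:* it does nothing.

Let $w_1\cdots w_\ell$ be the input with the initial state attached to $w_1$, and let $\square$ be the blank. Let *prelude* perform the initializations and run `init`. For $q\in\{\exists,\forall\}$ and $a,a'\in\Gamma$, where $a'$ carries an accepting state, the productions are
$$\begin{aligned}
S&\to\mathit{prelude};\ \mathit{emit}(w_1);\dots;\mathit{emit}(w_\ell);\ P\\
P&\to\mathit{emit}(\square);P\ \mid\ \mathit{emit}(\#);Q_\exists\\
Q_\exists&\to\beta:=T;R_\forall\ \mid\ \beta:=F;R_\forall\\
Q_\forall&\to\beta:=*;\ \mathbf{if}\ (\beta=T)\ \mathbf{then}\ R_\exists\ \mathbf{else}\ R_\exists\\
R_q&\to\mathit{emit}(a);R_q\ \mid\ \mathit{emit}(\#);Q_q\ \mid\ \mathit{emit}(a').
\end{aligned}$$
Extra nonterminals put these into the required form.

A generated program is a finite tree that branches at the occurrences of $Q_\forall$. Each branch emits a sequence $s_1s_2\cdots$, and we put $s_0=\#$. By the clock properties, every branch and every arming position $p$ occurs in some model. Arming at $p$ checks (2), if position $p+B$ exists. When $s_{p-1}=\#$, it also checks that $\#$ does not occur strictly between positions $p$ and $p+B$. The program is correct iff all these checks succeed.

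An accepting computation tree gives such a program: emit its configurations, stopping on each branch at the first accepting state.

Conversely, suppose all checks succeed. Every branch emits a $\#$, so the check at $p=1$ forces the first configuration to have exactly $B$ symbols. It is thus the initial configuration. By (2), the branch continues with successive configurations. The last may be truncated, but it contains an accepting state. Both moves occur at every universal branching, so $M$ accepts. ∎

### A.2 Proof of Theorem 3

**The Clock.** For $b\ge2$ we build a $B$-clock with $B=b^{b^r}$. For $1\le i\le b$ and $q\ge0$, consider the terms
$$o_i=g^i(\hat o),\qquad d_i=f(o_i,\dots,o_i),\qquad e^q_i=g^{qb+i}(\hat e).$$
The $d_i$ are the *digits*, with $d_1$ representing zero. After $q$ ticks, the counter consists of the $b^r$ *cells* $f(e^q_{i_1},\dots,e^q_{i_r})$.

The program `init` assumes that the digits are pairwise distinct. It then computes each cell for $q=0$ and assumes that it equals $d_1$.

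The program `tick` sets `ring` to $T$, using it as the carry. It then does the following for each index tuple, in a fixed order.

1. Compute the old cell into $s$.
2. If `ring` is true, compare $s$ with the digits and replace it by the cyclically next digit. Set `ring` to $F$ unless $s$ was $d_b$.
3. Compute the new cell, with $q+1$ in place of $q$, into $s'$, and assume $s'=s$.

Both programs are loop-free and have size polynomial in $b$. They implement a base-$b$ counter that first overflows at tick $B$, which gives property 1.

Call the terms $g^j(\hat z)$, $g^j(\hat o)$ and $g^j(\hat e)$ *addresses*. For property 2, interpret the addresses as distinct elements. Define $f$ on them according to the intended bits, digits and counter values.

We store the terms in one of two ways.

- For restriction (a), program variables hold all $d_i$, $e^q_i$ and $e^{q+1}_i$. No address or digit is computed twice. Here $n=O(b)$ and $k=0$.
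- For restriction (b), the clock keeps only $\hat o$ and $g^{qb}(\hat e)$, advancing the latter at the end of each tick. It recomputes the other terms into $O(r)$ scratch variables whenever it uses them. We take $k=4b$ ghosts for the $o_i$, $d_i$, $e^q_i$ and $e^{q+1}_i$, each assigned when its term is first computed.

**Coherence.** Consider any execution of a generated program, feasible or not. All arguments of calls are addresses, and no equation mentions an address. So an address node is equivalent only to nodes with the same term, and the other classes have no outgoing edge in $H_t$. An equality assumption therefore demands only the classes held by its own two variables.

A call makes a demand only if the same term was computed before. By induction on $q$, each cell is made equivalent to a digit right after its first computation, and the digits remain held. The only other recomputed terms occur in version (b), where ghosts hold them. Thus all generated programs are $k$-coherent, and by Theorem 1 they have recall at most $k$.

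**Complexity.** Take a language decidable in time $2^{2^\ell}$ and a machine $M$ for it that uses $2^\ell$ cells. Choose the least $b\ge2$ with $b^r\log_2b\ge\ell$. Then $B\ge2^\ell$, $m=O(b)$ and $m^r\log m=O(\ell)$. Lemma 7 gives a polynomial-time reduction to bounded-recall synthesis.

By padding, some such language is 2EXPTIME-complete, which proves hardness. By the time hierarchy theorem, some such language is not decidable in time $2^{O(2^{\ell/2})}$. For small enough $\epsilon$, an algorithm with the running time in the theorem would decide it within that bound. Finally, let $n_0$ bound the number of variables in version (b) for these two machines. ∎

### A.3 Hardness in Theorem 5

Take unary symbols $f,g,g_0,g_1$, and use this $f$ in Section A.1. We build a $B$-clock with $B=2^{2^\ell}$. After $q$ ticks, the counter bit with index $\alpha\in\{0,1\}^\ell$ is
$$f\big(g_{\alpha_\ell}(\cdots g_{\alpha_1}(e_q)\cdots)\big),\qquad e_q=g^q(\hat e).$$
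Each root $e_q$ is computed only once, and variables hold the current and next roots. Both `init` and `tick` run through all indices $\alpha$ with a loop over $O(\ell)$ Boolean variables.

The program `init` assumes that every bit equals $F$. The program `tick` sets the carry `ring` to $T$. For each $\alpha$ it reads the old bit into $s$ and executes **if** $(s=T)$ **then skip else** $\mathbf{assume}(s=F)$. It then sets $s$ and `ring` to the sum and the carry, and assumes that the new bit equals $s$. The two clock properties hold as before.

Take a 3EXPTIME-complete language decidable in time $2^{2^{2^\ell}}$. Lemma 7 reduces it to the existence of a correct program in a grammar of polynomial size. It remains to show that, for every generated $p$, every infeasible $\rho\in\mathrm{Err}(p)$ is $(\ell+1)$-refutable.

If $E_0$ violates a disequation, no merge is needed. Otherwise, every result of $f$ and every node occurring in an assumption is $E_0$-equivalent to exactly one of $\hat T$ and $\hat F$. Call this its truth value.

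Suppose any two calls of $f$ with the same argument term had the same truth value. We could then interpret $g,g_0,g_1$ freely and define $f$ by these values, which would make $\rho$ feasible. So two such calls disagree.

Fresh bits use each argument term once, so both calls compute the same counter bit, starting from the same node $e_q$. At most $\ell$ merges identify their arguments. One more identifies their results and violates $T\ne F$. Hence $k=\ell+1$ suffices. ∎
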